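# Automata Are Not Prediction-Complete for P Unless Small Circuits Have Sublinear Depth

Claude

*Autonomous unpublished manuscript*

**Abstract**

Can a polynomial time recoding of the examples turn every small circuit into a small automaton? This asks whether DFAs are prediction-complete for $\mathcal P$ in the sense of Pitt and Warmuth. We show that if they are, then every function of $n$ variables with polynomial size circuits has circuits of depth $O(n/\log n)$, and so has formulas of size $2^{O(n/\log n)}$. The same holds for DNF, formulas, NFAs, CFGs, convex polytope membership, and every other prediction problem that can be evaluated in polylogarithmic depth.

If the reduction also transforms representations in polynomial time, the depth falls to $O(n^{1-\delta})$ for some $\delta>0$. If each output bit of both transformations has cost nearly linear in the circuit size, the depth becomes polylogarithmic. For two nonuniform variants of reducibility, one subexponential and one quasipolynomial, we prove that the completeness of DFAs is equivalent to a collapse of circuit classes. All separations in this paper are conditional.

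## 1 Introduction

Pitt and Warmuth [17] classified prediction problems by the complexity of evaluating a representation on a word. Under their *prediction-preserving* reductions, DFAs are complete for logspace, NFAs for nondeterministic logspace, CFGs for $\mathcal{LOGCFL}$, and circuits for $\mathcal P$. Completeness for $\mathcal P$ has a special role, because such a problem is unpredictable if any one-way function exists.

The classification does not show that these levels differ, even if the complexity classes do. A reduction has a word transformation $f$, which may be any polynomial time function, and a representation transformation $g$, which need not be computable. The word transformation may take far longer than the circuit being reduced. Thus $f$ can perform long sequential computations that the automaton cannot, and the assumption $\mathcal P\ne\mathcal{LOG}$ has no evident bearing on the question. The only handicap on $f$ is that it does not know the hidden circuit.

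We show how to eliminate both transformations. Suppose that circuits reduce to a problem that can be evaluated in polylogarithmic depth. Then every function of $n$ variables with polynomial size circuits has the following depth, with fan-in two and no restriction on size.

| Requirement on the reduction | Depth |
|---|---|
| None beyond the definition in [17] | $O(n/\log n)$ |
| $g$ runs in polynomial time | $O(n^{1-\delta})$ for some $\delta>0$ |
| $f$ and $g$ have linear overhead (Definition 5) | $(\log n)^{O(1)}$ |

Consequently, if some function in $\mathcal P/\mathrm{poly}$ has no formulas of size $2^{O(n/\log n)}$, then DFAs, NFAs and CFGs are not prediction-complete for $\mathcal P$. Under that assumption, no polynomial time choice of features makes all small circuits shallow functions of the features.

The proof applies the reduction to its own word transformation. We fix a short block of the input and regard what remains as the hidden concept. The map $g$ then depends only on the short block, so it can be tabulated. Each bit of $f$ is computed by a larger circuit, but that circuit has fewer inputs, and we reduce it in turn.

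We also prove converses for variants of reducibility, and we address the question in [17] of whether formula prediction is equivalent to DFA prediction. If DFAs reduce to formulas with a logspace word transformation, then branching programs of subexponential size have formulas of subexponential size.

Some assumption is needed at present, since $\mathcal P\subseteq\mathcal{LOG}/\mathrm{poly}$ would make DFAs complete. For unrestricted reductions we fall short of using only the negation of that inclusion: our assumption is considerably stronger. We also do not decide whether formulas reduce to DNF.

## 2 Background

The unpredictability of circuits follows from the pseudorandom functions of Goldreich, Goldwasser and Micali [12]. Kearns and Valiant [13] proved that formulas and DFAs are unpredictable under particular number-theoretic assumptions, and Daniely and Vardi [10] obtained hardness from local pseudorandom generators. Long and Warmuth [14] found further problems that are prediction-complete for $\mathcal P$. These results do not say whether circuits reduce to automata.

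If both transformations are arbitrary, a prediction-preserving reduction is essentially a rectangular reduction in the sense of Babai, Frankl and Simon [2]. Computation after separate preprocessing of two inputs is studied as graph complexity [18], in the garden-hose model [8], and by Filmus, Ishai, Kaplan and Kindler [11]. In that setting it is folklore that one can tabulate the preprocessing of each half of the input. For our question this gives formulas of size $2^{n/2+o(n)}$. We know of no stronger general simulation derived from prediction-completeness. Using the efficiency of $f$, we replace the exponent $n/2$ by $O(n/\log n)$.

The conclusions in the table go well beyond known simulations. Paterson and Valiant [15] converted size $s$ to depth $O(s/\log s)$. Williams [21] converted size $s$ to branching programs of size $2^{\sqrt s\,(\log s)^{O(1)}}$. For circuits of size $n^2$, neither improves on a truth table. The conclusions here apply to every polynomial size.

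Our recursion has an analogue in cryptography. Functional encryption can be extended one input at a time, at a polynomial cost per input [7]. Tabulating a constant number of input blocks then gives obfuscation of size $2^{\epsilon n}$ times a polynomial [4]. A compactness condition allows the recursion to continue down to single bits [1, 5]. We borrow this pattern of argument, but no cryptography enters our proofs.

## 3 Definitions

Alphabets are binary and logarithms have base two. Unless stated otherwise, circuits have AND and OR gates of fan-in two, NOT gates, and constants. The *size* of a circuit is its number of nodes, including inputs. The *depth* of a function is the least depth of any circuit computing it.

Expanding on one variable at a time shows that every function of $\ell$ variables has depth at most $3\ell$. Depth is proportional to the logarithm of formula size [20].

**Definition 1** [17] A *prediction problem* is a set $R$ of strings, each $r\in R$ denoting a language $c(r)$. Its *evaluation problem* is $E(R)=\{(r,w): w\in c(r)\}$.

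We use the problems $R_{DNF}$, $R_{BF}$, $R_{DFA}$, $R_{NFA}$, $R_{CFG}$, $R_{CONVEX}$ and $R_{CIRC}$ of [17]. Grammars are in Chomsky normal form. The concepts of $R_{CONVEX}$ are the sets of points satisfying given linear inequalities, with rational data.

**Definition 2** [17] We write $R\trianglelefteq R'$ if there are functions $f,g$ and polynomials $t,q$ with the following properties. Whenever $r\in R$, $|r|\le s$ and $|w|\le m$:

1. $g(r,m)\in R'$, and $w\in c(r)$ iff $f(w,s,m)\in c(g(r,m))$;
2. $f(w,s,m)$ is computed in time $t(|w|,s,m)$;
3. $|g(r,m)|\le q(|r|,m)$.

Since $R_{CIRC}$ is prediction-complete for $\mathcal P$ [17], a problem $R$ with $E(R)\in\mathcal P$ is prediction-complete for $\mathcal P$ exactly when $R_{CIRC}\trianglelefteq R$.

To give circuits inputs of fixed length, we pad a string $v$ of length at most $N$ to $\langle v\rangle_N=v\,1\,0^{N-|v|}$.

**Definition 3** A prediction problem $R$ is *shallow* if there is an integer $a\ge1$ such that, for every $N\ge4$, some circuit $V_N$ of depth at most $(\log N)^a$ satisfies
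$$V_N(\langle r\rangle_N,\langle w\rangle_N)=1\iff w\in c(r)$$
for all $r\in R$ and all words $w$ with $|r|,|w|\le N$.

A problem is shallow if its evaluation problem is in $\mathcal{NC}$ or in polylogarithmic space [6]. To handle the padding, evaluate for all pairs of lengths in parallel and select the right answer. Since $\mathcal{LOGCFL}\subseteq\mathcal{NC}^2$ [19], the first six problems listed above are all shallow.

It is convenient to consider a reduction at one pair of parameters. If $C(u,w)$ is a circuit, let $C_u$ be the circuit obtained by turning the input nodes for $u$ into constants. It has the same size as $C$.

**Definition 4** Let $s\ge\max(m,4)$. An *$(s,m)$-translation into $R$ of length $N$* is a pair of maps $(F,G)$. The map $F$ sends each $w\in\{0,1\}^m$ to a word of length at most $N$. The map $G$ sends each $m$-input circuit $C$ of size at most $s$ to an element of $R$ of length at most $N$. We require
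$$C(w)=1\iff F(w)\in c(G(C)).$$

The *word cost* is the largest circuit size needed to compute one bit of $\langle F(w)\rangle_N$ from $w$.

The *representation cost* is the largest circuit size needed to compute one bit of $\langle G(C_u)\rangle_N$ from $u$. Here $C(u,w)$ ranges over circuits of size at most $s$ with $|u|\le|w|=m$.

**Definition 5** A family of translations, one for each pair $(s,m)$, has *linear overhead* if, for some constant $b$, both costs are at most $s(m\log s)^b$.

The condition concerns single output bits. The length of the translation may be much larger.

A reduction $R_{CIRC}\trianglelefteq R$ yields a family of translations. Let $p(s)$ be a polynomial bound on the encoding length of a circuit of size $s$. Set $F(w)=f(w,p(s),m)$ and $G(C)=g(r,m)$, where $r$ encodes $C$. Polynomial time computations have polynomial size circuits, and $m\le s$. Hence, for some integer $b\ge2$,
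$$\text{the length and the word cost are at most } s^b. \tag{1}$$
If $g$ runs in polynomial time, we may choose $b$ so that the representation cost is also at most $s^b$. We say that the reduction has linear overhead if this family does.

## 4 Completeness and Depth

**Theorem 6** *Let $R$ be shallow and suppose that $R_{CIRC}\trianglelefteq R$. Let $(h_n)$ be any family of functions of $n$ variables with polynomial size circuits.*

1. *The depth of $h_n$ is $O(n/\log n)$.*
2. *If $g$ runs in polynomial time, the depth of $h_n$ is $O(n^{1-\delta})$, where $\delta>0$ depends only on $R$ and the reduction.*
3. *If the reduction has linear overhead, the depth of $h_n$ is $(\log n)^{O(1)}$.*

All three parts follow from one lemma. Let $\Delta(n,s)$ be the greatest depth of a function that has at most $n$ variables and a circuit of size at most $s$. This quantity is nondecreasing in both arguments, and $\Delta(n,s)\le3n$.

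**Lemma 7** *Let $R$ be shallow with exponent $a$, and let $s\ge\max(n,4)$. Suppose that for every $m\le n$ there is an $(s,m)$-translation into $R$ of length $N\ge4$ and word cost at most $s'$. Then, for $1\le\ell<n$,*
$$\Delta(n,s)\le(\log N)^a+\max\{3\ell,\ \Delta(n-\ell,s')\}. \tag{2}$$
*If the representation cost is also at most $s'$, then*
$$\Delta(n,s)\le(\log N)^a+\Delta(\lceil n/2\rceil,s'). \tag{3}$$

**Proof:** Let $h$ have $n'\le n$ variables and a circuit $C$ of size at most $s$. Split its input as $(u,w)$, and take the translation with $m=|w|$. For every $u$ and $w$,
$$h(u,w)=C_u(w)=V_N\big(\langle G(C_u)\rangle_N,\ \langle F(w)\rangle_N\big). \tag{4}$$
The same map $F$ serves every $u$, because all the circuits $C_u$ have size at most $s$. Thus each input of $V_N$ in (4) is a function of $u$ alone or of $w$ alone.

For (2), we may assume that $n'>\ell$, since otherwise $h$ has depth at most $3\ell$. Take $|u|=\ell$. Each bit of $\langle G(C_u)\rangle_N$ is a function of $\ell$ variables, so it has depth at most $3\ell$. This requires nothing of $G$. Each bit of $\langle F(w)\rangle_N$ has at most $n-\ell$ variables and a circuit of size at most $s'$, so it has depth at most $\Delta(n-\ell,s')$. Compute all these bits in parallel and then apply $V_N$.

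For (3), we may assume that $n'\ge2$, since a function of one variable has depth at most 1. Take $|u|=\lfloor n'/2\rfloor$. Now every input of $V_N$ has at most $\lceil n/2\rceil$ variables and a circuit of size at most $s'$. □

**Proof of Theorem 6:** Let $s\ge\max(n,4)$ be a polynomial bound on the circuit size of $h_n$, and let $n$ be large.

*Part 1.* Fix $k\ge1$ and put $\ell=\lceil n/k\rceil$. Apply (2) repeatedly until at most $\ell$ variables remain. This takes at most $k-1$ steps.

By (1), step $j$ starts with size bound $s^{b^{j-1}}$ and may use $N=s'=s^{b^j}$. It therefore adds $(b^j\log s)^a$ to the depth. The functions left at the end have depth at most $3\ell$. Since $b^a\ge2$,
$$\Delta(n,s)\le3\ell+\sum_{j=1}^{k-1}(b^j\log s)^a\le3\lceil n/k\rceil+(b^k\log s)^a. \tag{5}$$
Choose $k=\lfloor\log n/(2a\log b)\rfloor$, so that $b^{ka}\le\sqrt n$. Then
$$\Delta(n,s)=O(n/\log n)+\sqrt n\,(\log s)^a=O(n/\log n).$$

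*Part 2.* Now (3) is available with $N=s'=s^b$. Applying it $j$ times gives
$$\Delta(n,s)\le3\lceil n/2^j\rceil+2(b^j\log s)^a .$$
Put $\beta=a\log b$ and $j=\lfloor(\log n)/(1+\beta)\rfloor$. Then
$$n/2^j\le2n^{\beta/(1+\beta)}\qquad\text{and}\qquad b^{ja}=2^{j\beta}\le n^{\beta/(1+\beta)}.$$
So the depth is $O(n^{1-\delta})$ for every $\delta<1/(1+\beta)$.

*Part 3.* For later use, we assume only that the translations have length at most $2^{(\log s)^b}$ and both costs at most $s(m\log s)^b$, for some constant $b$.

Apply (3) for $J=\lceil\log n\rceil$ steps, after which one variable remains. The successive size bounds are
$$s_0=s,\qquad s_{j+1}=\lfloor s_j(n\log s_j)^b\rfloor .$$
As long as $\log s_j\le n$, we have $\log s_{j+1}\le\log s_j+2b\log n$. By induction, for large $n$ and all $j\le J$,
$$\log s_j\le\log s+2bj\log n=O(\log^2n).$$
Step $j$ adds at most $(\log s_j)^{ab}$ to the depth. The total is $O((\log n)^{2ab+1})$. □

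The proof of part 1 gives the same conclusion for circuits of size up to $2^{n^{1/(3a)}}$, since the last term of (5) is then at most $n^{5/6}$.

**Corollary 8** *Suppose that some family of functions in $\mathcal P/\mathrm{poly}$ has no formulas of size $2^{O(n/\log n)}$. Then $R_{CIRC}$ reduces to no prediction problem whose evaluation problem is in $\mathcal{NC}$ or in polylogarithmic space. In particular, none of $R_{DNF}$, $R_{BF}$, $R_{DFA}$, $R_{NFA}$, $R_{CFG}$ and $R_{CONVEX}$ is prediction-complete for $\mathcal P$.*

**Proof:** A circuit of depth $d$ unfolds into a formula of size $O(2^d)$. Apply part 1 of Theorem 6. □

Convex polytope *intersection* is prediction-complete for $\mathcal P$ [17]. Under the assumption of Corollary 8, it therefore does not reduce to convex polytope membership.

For DNF the conclusion can be strengthened.

**Corollary 9** *If $R_{CIRC}\trianglelefteq R_{DNF}$, then for every fixed $k\ge1$, every family in $\mathcal P/\mathrm{poly}$ has unbounded fan-in AND/OR circuits over literals of depth at most $3k$ and size $2^{n/k}n^{O(1)}$.*

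**Proof:** The condition that $F(w)$ has a specified length is a conjunction of literals in the bits of $\langle F(w)\rangle_N$. So is the condition that it has this length and satisfies a specified term. Let $\lambda_1(w),\dots,\lambda_{2N+2}(w)$ be these literals. The formula $G(C_u)$ has at most $N$ terms, so (4) can be written as
$$h(u,w)=\bigvee_{i\le N}\ \bigwedge_{j\le2N+2}\big(\alpha_{ij}(u)\vee\lambda_j(w)\big).$$
Here $\alpha_{ij}(u)=1$ means that literal $j$ is absent from term $i$. Unused terms contain every literal, and so are false.

Each $\alpha_{ij}$ has a depth two circuit of size $O(\ell2^\ell)$, where $\ell=|u|=\lceil n/k\rceil$. Each $\lambda_j$ has a polynomial size circuit, and we treat it recursively. There are at most $k-1$ steps. Each adds three layers and multiplies the size by a polynomial. The remaining functions have at most $\ell$ variables and are computed in depth two. □

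## 5 Exact Characterizations

The conclusion of part 1 of Theorem 6 is too coarse to give back a polynomial reduction. We obtain equivalences by allowing reductions of correspondingly larger length. The first equivalence applies at four levels of the classification in [17].

A *model* is one of the following, and its devices are paired with a prediction problem.

| Model | Prediction problem |
|---|---|
| Formulas | $R_{BF}$ |
| Branching programs | $R_{DFA}$ |
| Nondeterministic branching programs | $R_{NFA}$ |
| Circuits | $R_{CIRC}$ |

We write $R_{\mathcal T}$ for the problem paired with the model $\mathcal T$. A nondeterministic branching program is an acyclic graph with edges labelled by literals or by 1. It accepts if all labels are true on some path from source to sink. Its size is its number of nodes and edges.

Each model $\mathcal T$ has the following standard properties, for some constant $e$.

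**(M1)** Every function of $\ell$ variables has size $O(2^\ell)$. Fixing variables does not increase size.

**(M2)** Suppose that $V$ has size $B$, and that each of $h_1,h_2,\dots$ and its negation has size at most $B'$. Then $V(h_1,h_2,\dots)$ has size $O(BB')$. Substitute a device for each leaf, test, or labelled edge.

**(M3)** The problem $R_{\mathcal T}$ can be evaluated on $\langle r\rangle_N,\langle w\rangle_N$ by a device of size at most $N^e$. For formulas this follows from [9]. The other three evaluation problems are in logspace, nondeterministic logspace and $\mathcal P$, respectively.

**(M4)** Devices of size at most $B\ge2$ on $m$ variables translate into $R_{\mathcal T}$ with length at most $(Bm)^e$, by a word map that only copies bits. For formulas and circuits the map is the identity. For branching programs we use the repetition of [17] and send $w$ to $w^B$. The automaton remembers a node of the program and the position modulo $m$, and it can advance at least one edge on each copy of $w$.

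Definition 4 extends to any model $\mathcal S$ by letting $C$ range over $\mathcal S$-devices. The word cost is then the largest $\mathcal S$-size of a bit of $\langle F(w)\rangle_N$ or its negation.

**Theorem 10** *For any two models $\mathcal S$ and $\mathcal T$, the following are equivalent.*

*(a) For every $\epsilon>0$ there is $\delta>0$ such that, for all large $m$, the $\mathcal S$-devices of size at most $2^{\delta m}$ on $m$ variables translate into $R_{\mathcal T}$ with length and word cost at most $2^{\epsilon m}$.*

*(b) For every $\epsilon>0$ there is $\delta>0$ such that, for all large $n$, every function of $n$ variables with $\mathcal S$-size at most $2^{\delta n}$ has $\mathcal T$-size at most $2^{\epsilon n}$.*

**Proof:** Assume (b), and apply it with $\epsilon/(2e)$ in place of $\epsilon$. Replace each $\mathcal S$-device by an equivalent $\mathcal T$-device and use (M4). The length is at most $2^{\epsilon m}$ for large $m$. Each bit of the transformed word is a variable or a constant, so (a) holds.

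Now assume (a). Call $\epsilon$ *attainable* if the assertion in (b) holds for that $\epsilon$, and let $\sigma$ be the infimum of the attainable values. By (M1), $\sigma\le1$. We must show that $\sigma=0$.

Suppose that $\sigma>0$, and put $\alpha=\sigma/(1+\sigma)$. Then
$$0<\alpha<\sigma,\qquad \alpha\le\tfrac12,\qquad \sigma(1-\alpha)=\alpha .$$
Fix $\eta>0$. The value $\sigma+\eta$ is attainable; let $\delta_1$ witness this. Apply (a) with $\epsilon=\min(\delta_1,\eta)$, and let $\delta_2$ be the resulting constant.

Let $n$ be large, and let $h$ have an $\mathcal S$-device $C$ of size at most $2^{\delta_2n/2}$. Split the input as $(u,w)$ with $|u|=\lfloor\alpha n\rfloor$, and put $m=|w|\ge n/2$. Every $C_u$ has size at most $2^{\delta_2m}$. So (4) holds for some $N\le2^{\eta n}$, with $V_N$ the $\mathcal T$-device given by (M3).

By (M1), the bits depending on $u$, and their negations, have $\mathcal T$-size $O(2^{\alpha n})$.

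The bits depending on $w$, and their negations, have $\mathcal S$-size at most $2^{\delta_1m}$. By the choice of $\delta_1$, their $\mathcal T$-size is at most
$$2^{(\sigma+\eta)m}\le2^{\alpha n+\eta n+1}.$$

By (M2) and (M3), $h$ has $\mathcal T$-size $O(2^{(\alpha+(e+1)\eta)n})$. Hence $\alpha+(e+2)\eta$ is attainable. For small $\eta$ this value is less than $\sigma$, a contradiction. □

When (b) holds, we say that $\mathcal T$ *simulates* $\mathcal S$ *at subexponential size*.

**Corollary 11**

1. *If $R_{CIRC}\trianglelefteq R_{DFA}$, then branching programs simulate circuits at subexponential size.*
2. *Suppose that $R_{DFA}\trianglelefteq R_{BF}$, where $f$ is computable in logspace when $s$ and $m$ are given in unary, and $g$ is arbitrary. Then formulas simulate branching programs at subexponential size.*

**Proof:** In the first case, (1) implies condition (a). In the second case, compose the translation of (M4) with the reduction. For programs of size $s$, the result has length $(sm)^{O(1)}$. Each bit of the transformed word is computed in space $O(\log(sm))$ from copies of $w$, so it has a branching program of size $(sm)^{O(1)}$. Again (a) holds. □

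The second equivalence is with a familiar collapse.

**Theorem 12** *The following are equivalent.*

*(a) Circuits have a family of translations into $R_{DFA}$ with length $2^{(\log s)^{O(1)}}$ and linear overhead.*

*(b) Every language in $\mathcal P$ has circuits of polylogarithmic depth.*

**Proof:** The proof of part 3 of Theorem 6 shows that (a) implies (b).

Assume (b), and fix $s$ and $m$. Describe each circuit $C$ of size at most $s$ by a string $d(C)$ of fixed polynomial length. The string lists the type and predecessors of each node in fields of fixed width. For any $C(u,w)$, each bit of $d(C_u)$ then depends on at most one bit of $u$.

Circuit evaluation is in $\mathcal P$, so the map $(d(C),w)\mapsto C(w)$ has depth $(\log s)^{O(1)}$. Barrington's theorem [3] converts a circuit of depth $d$ into a program of width five and length at most $4^d$. Each instruction reads a fixed variable and applies one of two permutations of five states. Let $T=2^{(\log s)^{O(1)}}$ be the length of the program for circuit evaluation.

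Let $F(w)$ have $T$ bits. Bit $i$ is the bit of $w$ read by instruction $i$, or 0 if that instruction reads $d(C)$.

Let $G(C)$ be a DFA with $T+1$ layers of five states and one dead state. Its $i$th transition carries out instruction $i$. It uses the current letter if the instruction reads $w$, and the built-in bit of $d(C)$ otherwise. The DFA accepts $F(w)$ exactly when $C(w)=1$.

Encode the DFA by its transition table, with entries of fixed width. Each bit of $F(w)$ depends on at most one bit of $w$, and each bit of $G(C_u)$ on at most one bit of $u$. Both costs are therefore $O(m)$, and the length is $2^{(\log s)^{O(1)}}$. □

## 6 Relaxations of Definitions

The proof of Theorem 6 uses the target problem only through identity (4) and the depth of $V_N$. It therefore survives several relaxations of the kind proposed in [17].

*Several queries.* The label of $w$ may be obtained from the labels of polynomially many transformed words under polynomially many representations. Suppose that a circuit of polylogarithmic depth combines these labels. Concatenate the words and the representations, and absorb the combining circuit into $V_N$. All three parts of Theorem 6 hold under the corresponding cost bounds. Negating the label is a special case.

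*Randomization.* Suppose that $(F,G)$ is drawn from a distribution on pairs obeying the length and cost bounds. Suppose also that each $(C,w)$ is translated correctly with probability at least $\frac12+s^{-b}$. There are $2^{O(s\log s)}$ pairs $(C,w)$. By Hoeffding's inequality and a union bound, some list of $O(s^{2b+2})$ draws has a correct majority on all of them. Majority has logarithmic depth, so the previous case applies.

*Weak approximation.* Suppose that $F$ is fixed, but that the representation may depend on the distribution of words. Require only that, for every $C$ and every distribution, some $r\in R$ of length at most $N$ labels $F(w)$ correctly with probability at least $\frac12+s^{-b}$. By the minimax theorem [16], for each $C$ there is a distribution on representations that has this advantage on every $w$. Sampling gives $O(ms^{2b})$ representations whose majority is correct on all $2^m$ words. Let $G(C)$ be this list. Part 1 of Theorem 6 requires no efficiency of $G$, so it holds, and so does Corollary 8.

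Our argument does not cover general Turing reductions that call a prediction algorithm adaptively. Nor does it cover reductions that use the labels of several examples to build a new one.

## 7 Conclusion

A polynomial time word transformation cannot make circuits shallow without yielding a sublinear depth simulation of every polynomial size circuit. For two variants of reducibility, the completeness of DFAs is exactly a collapse of circuit classes.

Several questions remain. Does $R_{CIRC}\trianglelefteq R_{DFA}$ imply that $\mathcal P$ has polylogarithmic depth? Our recursion raises the circuit size to a fixed power at each step, which limits it to $O(\log n)$ blocks when $g$ is arbitrary. By Theorem 12, a positive answer is equivalent to saying that any such reduction can be replaced by quasipolynomial translations with linear overhead.

Can the logspace restriction be removed from part 2 of Corollary 11? A polynomial time word transformation need not have small branching programs, so the reduction cannot be applied to it. The same obstacle prevents us from treating reductions from formulas to DNF.

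Finally, does the existence of an arbitrary one-way function imply that DFAs are unpredictable? Under the assumption of Corollary 8, this cannot be proved by a prediction-preserving reduction from $R_{CIRC}$.
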